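# Kernel clustering: the limits of density equalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel clustering can split off a tiny dense or sparse subset even when the data have no cluster structure. Marin, Tang, Ben Ayed and Boykov proposed *density equalization* as a remedy. We determine how much any remedy of this kind can achieve. We consider two-cluster cut criteria in $\mathbb R^N$ whose isotropic bandwidths, amplitudes and point weights are arbitrary continuous functions of the local density. No such rule guarantees the smaller cluster more than a fraction $1/(N+1)$ of a large sample, even for uniform data on a convex body. We construct a kernel that attains exactly this bound for all log-concave densities on convex bodies, and for heavier-tailed densities up to the Cauchy law. Among smooth rules without point weights, its limiting criterion is the only one that does so. Density equalization falls short. Equalizing weights guarantee nothing. Equalizing kernels, including the nearest-neighbour kernel, guarantee $(3/4+o(1))/N$ on log-concave data. On a Cauchy distribution conditioned on a convex body, with $N\ge16$, they can isolate a fraction below $2^{-N(N-1)}$.

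## 1 Introduction

Kernel K-means with a small fixed bandwidth tends to separate the density mode from everything else. Marin et al. [1] explained this observation of [2] by extending a theorem of Breiman [3]. They also identified an opposite bias of normalized cut towards sparse subsets. Against both biases they proposed to equalize the density, using adaptive weights or adaptive kernels.

This paper asks what guarantee equalization provides, and whether another use of the local density can provide a better one. We test each method on densities with convex superlevel sets, where no valley justifies a tiny cluster. The *guaranteed balance* of a method is the worst-case fraction of the data in its smaller cluster. Section 1.1 gives the definitions and Table 1 summarizes the answers.

| method | log-concave class $\mathcal L$ | Cauchy class $\mathcal C\supset\mathcal L$ |
|---|---|---|
| average or normalized cut, fixed bandwidth | $0$ | $0$ |
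| equalizing weights [1], cut form | $0$ | $0$ |
| equalizing kernels [1], [4] | between $\frac{3}{4N+2}$ and $\frac{3+o(1)}{4N}$ | $<2^{-N(N-1)}$ for $N\ge16$ |
| **kernel (3) of this paper** | $\frac1{N+1}$ | $\frac1{N+1}$ |
| any density rule | $\le\frac1{N+1}$ | $\le\frac1{N+1}$ |

*Table 1. Guaranteed balance in dimension $N\ge2$, in the large-sample limit.*

Section 2 reduces the question to a continuous criterion. Section 3 constructs the obstruction shared by all density rules. Section 4 proves that one rule meets this bound exactly and that it is unique. Section 5 measures the shortfall of equalization, and Section 6 shows that the assumptions on the density cannot be dropped.

### 1.1 Density rules

Let $N\ge2$, let $D\subset\mathbb R^N$ be bounded, open and convex, and let $\rho$ be a probability density on $D$, continuous and positive on $\bar D$. The features $f_p$, $p\in\Omega=\{1,\dots,n\}$, are independent samples from $\rho$. Write $\rho_p=\rho(f_p)$. For a partition of $\Omega$ into nonempty clusters $S^1,S^2$, consider

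$$
\textbf{(cut criterion)}\qquad \sum_{k=1}^2\frac{\sum_{p\in S^k,\;q\notin S^k}A_{pq}}{\sum_{p\in S^k}w_p}. \tag{1}
$$

The choice $w_p=1$ gives average cut, and $w_p=d_p:=\sum_qA_{pq}$ gives normalized cut. If $w_p=1$ and the degrees $d_p$ are constant, then (1) differs by a constant from

$$
\textbf{(kernel K-means criterion)}\qquad -\sum_k\frac{\sum_{p,q\in S^k}A_{pq}}{|S^k|}.
$$

Since (1) ignores the diagonal of $A$, constant degrees can always be arranged, as in [5]. The matrix can then be symmetrized without changing the K-means criterion, and a large diagonal makes it positive definite.

Fix a nonincreasing profile $\psi$ with $0\le\psi(t)\le Ce^{-t}$, positive and continuous at $0$. A *density rule* consists of three continuous functions $a,s,\mu:(0,\infty)\to(0,\infty)$ and prescribes

$$
A_{pq}=a_{pq}\,\psi\!\left(\frac{\|f_p-f_q\|}{\sigma_{pq}}\right),\qquad
a_{pq}\simeq a(\rho_p),\quad \sigma_{pq}\simeq\varepsilon_n s(\rho_p),\quad w_p\simeq\mu(\rho_p). \tag{2}
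$$

The sign $\simeq$ allows for estimated densities. It means that, almost surely:

- for large $n$, the ratio of the two sides lies between two positive constants for all $p,q$;
- the ratio tends to $1$ uniformly when $f_p$ stays in a compact subset of $D$ and $\|f_p-f_q\|\to0$.

Common factors in the amplitudes or in the weights do not affect minimizers and are ignored. We assume $\delta_n\ll\varepsilon_n\ll1$, where $\delta_n$ is a constant multiple of $(\log n/n)^{1/N}$ for $N\ge3$ and of $(\log n)^{3/4}n^{-1/2}$ for $N=2$.

Only two combinations of $a,s,\mu$ will matter:

$$
\omega(r)=a(r)\,r^2s(r)^{N+1},\qquad m(r)=r\mu(r).
$$

We call a rule *unweighted* if $\mu=1$, so that $m(r)=r$.

#### 1.1.1 Examples

Let $R_p$ be the distance from $f_p$ to its $K$-th nearest neighbour, where $(\log n)^{3/2}\ll K\ll n$. Up to common factors, $R_p\simeq\rho_p^{-1/N}$ and $d_p\simeq a(\rho_p)\rho_ps(\rho_p)^N$; see Section 2.

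**Example 1 (fixed bandwidth).** Here $\omega=r^2$. Average cut has $m=r$ and normalized cut has $m=r^2$.

**Example 2 (equalizing weights [1]).** Take $w_p\simeq1/\rho_p$, $a_{pq}=w_pw_q$ and a fixed bandwidth. Then $\omega=m=1$.

**Example 3 (equalizing kernels [1], [4]).** Take $a_{pq}=1$ and $\sigma_{pq}=R_p$ or $\sqrt{R_pR_q}$. Average cut and normalized cut both have $m=r$ and $\omega=r^{(N-1)/N}$. This covers kernel K-means with the $KNN$ kernel, whose degrees are constant.

**Example 4 (the proposed kernel).** Take $w_p=1$ and, for $p\ne q$,

$$
A_{pq}=R_p^{\frac{N-1}{N+1}}\,\big[f_q\in KNN(f_p)\big], \tag{3}
$$

where $[\cdot]$ is the indicator. Then $m=r$ and $\omega=r^{(N-1)/(N+1)}$. A kernel with bandwidth $\sigma_p\propto\rho_p^{-2/(N+1)}$ and rows normalized to sum to one has the same $m$ and $\omega$.

#### 1.1.2 Continuous criterion and guaranteed balance

For a set $E\subset D$ of finite perimeter [6], with reduced boundary $\partial^*E$ and $0<|E|<|D|$, put

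$$
P(E)=\int_{\partial^*E\cap D}\omega(\rho)\,d\mathcal H^{N-1},\qquad M(E)=\int_Em(\rho)\,dx,
$$

$$
\textbf{(continuous cut criterion)}\qquad F(E)=\frac{P(E)}{M(E)\,M(D\setminus E)}. \tag{4}
$$

The *balance* of $E$ is $\min\{\int_E\rho,\,1-\int_E\rho\}$. The *guaranteed balance* of a rule on a class of pairs $(D,\rho)$ is the infimum of the balance over the class and over all minimizers of (4).

We use two classes. In both, $U$ is any convex Lipschitz function on $\bar D$ for which $\rho$ integrates to one:

$$
\mathcal L:\ \rho=e^{-U},\qquad\qquad \mathcal C:\ \rho=U^{-(N+1)},\ U>0 .
$$

The class $\mathcal C$ belongs to Borell's hierarchy of convex measures [7] and contains $\mathcal L$. It includes every Gaussian law and every Student law with at least one degree of freedom, conditioned on any convex body.

### 1.2 Related results

#### 1.2.1 Limits of graph cuts

Maier, von Luxburg and Hein [8] showed that the limiting cost of a fixed cut depends on how the graph is built. Convergence of optimal cuts was established for fixed bandwidths in [9], [10]. García Trillos [11] proved it for $KNN$ graphs, with the perimeter weight $\rho^{1-1/N}$ of Example 3. Section 2 adapts these arguments to general rules. Such theorems give a positive limiting balance for each fixed density, but no bound that is uniform over a class.

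Qian, Saligrama and Zhao [12] modulate degrees by density with the opposite aim of detecting small clusters. Chu, Miller and Walkington [13] prove Cheeger–Buser inequalities with different mass and cut weights, and note that the pair $(\rho,\rho^2)$ drives cuts into Gaussian tails. We know of no earlier work that optimizes worst-case balance over graph constructions.

#### 1.2.2 Isoperimetric profiles

Let $I(v)$ be the least perimeter of a set of mass $v$. For uniform densities on convex bodies, Kuwert [14] proved that $I^{N/(N-1)}$ is concave. This implies the uniform case of our lower bound. For log-concave densities with perimeter weight $\rho$, the profile $I$ itself is concave [15], [16], which is too weak to bound the balance.

Our proof uses the parallel-set method of Heintze and Karcher [17] and Gromov [18]. For the optimal exponent, its pointwise inequality is the Riccati inequality known for $CD(0,1)$ and substatic manifolds; see [19] and [20, Lemma 2.1]. Our examples are thin cones, familiar as extremal bodies from the work of Lovász and Simonovits [21].

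## 2 From samples to the continuous criterion

**Theorem 1.** *Fix $(D,\rho)$ and a density rule. Criterion (4) has a minimizer. Almost surely, for every sequence of minimizers of (1), each limit point of $\min_k|S^k|/n$ is the balance of a minimizer of (4).*

Each lower bound below holds for all minimizers of (4), and in each example all minimizers are unbalanced. Theorem 1 therefore transfers every entry of Table 1 to samples.

The proof uses two published facts.

**(A)** [22] Almost surely, for large $n$ there are maps $T_n:D\to\Omega$ whose fibres have probability $1/n$ and which satisfy $\|f_{T_nx}-x\|\le\delta_n$.

**(B)** [23], [9, Section 4] Let $Q$ be a bounded Lipschitz domain. Let $\varphi\ge0$ be bounded, nonincreasing, compactly supported and positive near $0$. Put

$$
c_\varphi=\int\varphi(\|\xi\|)(\xi_1)_+\,d\xi,\qquad
V_\varepsilon(u)=\frac1{2\varepsilon^{N+1}}\iint_{Q\times Q}\varphi\Big(\frac{\|x-y\|}\varepsilon\Big)|u(x)-u(y)|\,dx\,dy .
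$$

As $\varepsilon\to0$, a sequence $u_\varepsilon$ with bounded $L^1$ norms and bounded $V_\varepsilon(u_\varepsilon)$ is precompact in $L^1(Q)$. If $u_\varepsilon\to u$ in $L^1$, then $\liminf V_\varepsilon(u_\varepsilon)\ge c_\varphi|Du|(Q)$.

By (A), the sample fraction in a ball of radius $R$ lies between the probabilities of the concentric balls of radii $R\pm\delta_n$. Also $|B(x,R)\cap D|\ge cR^N$ for $x\in D$ and small $R$. These two observations give the estimates for $R_p$ and $d_p$ in Section 1.1.1.

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon_n$. Let $G_n(x,y)=A_{T_nx,T_ny}\,\rho(x)\rho(y)$, extended by zero outside $D\times D$. Represent $S_n\subset\Omega$ by $\chi_n(x)=[T_nx\in S_n]$. Then

$$
\operatorname{cut}_n(\chi_n):=\frac1{n^2\varepsilon^{N+1}}\sum_{p\in S_n,\,q\notin S_n}A_{pq}
=\frac1{\varepsilon^{N+1}}\iint G_n(x,y)\,(\chi_n(x)-\chi_n(y))_+\,dx\,dy. \tag{5}
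$$

If $\chi_n\to1_E$ in $L^1$, then $n^{-1}\sum_{p\in S_n}w_p\to M(E)$ by bounded convergence.

*Lower bound.* Suppose $\chi_n\to1_E$. Let $Q$ be an open cube with closure in $D$, and let $a_Q,s_Q,\rho_Q$ be the infima of $a(\rho),s(\rho),\rho$ on $Q$. Fix $\theta<1$ and a small $\eta>0$, and set $\varphi(t)=\psi(t+\eta)[t\le1/\eta]$. For large $n$ and $x,y\in Q$,

$$
G_n(x,y)\ge\theta a_Q\rho_Q^2\,\varphi\Big(\frac{\|x-y\|}{\theta s_Q\varepsilon}\Big).
$$

The right side is symmetric in $x,y$. By (B), the lower limit of the contribution of $Q\times Q$ to (5) is at least $c_\varphi\theta^{N+2}a_Q\rho_Q^2s_Q^{N+1}|D1_E|(Q)$. Sum over the cubes of a generic grid, refine the grid, and let $\theta\to1$ and $\eta\to0$. This gives $\liminf\operatorname{cut}_n(\chi_n)\ge c_\psi P(E)$.

*Upper bound.* Let $E$ have finite perimeter in $D$, and hence in $\mathbb R^N$. Put $p$ in $S_n$ when more than half the probability of its fibre lies in $E$. Then $\chi_n$ is a best $L^1(\rho)$ approximation of $1_E$ among functions constant on fibres. Comparison with the average of $1_E$ over $B(f_{T_nx},\delta_n)$ gives

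$$
\|\chi_n-1_E\|_1\le C\delta_n^{-N}\int_{\|h\|\le2\delta_n}\|1_E(\cdot+h)-1_E\|_1\,dh=O(\delta_n).
$$

Since $G_n\le Ce^{-\|x-y\|/(C\varepsilon)}$, replacing $\chi_n$ by $1_E$ changes the right side of (5) by $O(\delta_n/\varepsilon)=o(1)$.

Almost every segment from $x\in E$ to $x+\varepsilon\xi\in D\setminus E$ meets $\partial^*E\cap D$ at a point where the outer normal $\nu$ satisfies $\xi\cdot\nu>0$. By the area formula, $\operatorname{cut}_n(1_E)$ is at most

$$
\int_{\mathbb R^N}\int_0^1\int_{\partial^*E\cap D}G_n\big(z-t\varepsilon\xi,\;z+(1-t)\varepsilon\xi\big)\,(\xi\cdot\nu)_+\,d\mathcal H^{N-1}(z)\,dt\,d\xi .
$$

Here $G_n$ tends almost everywhere to $a(\rho)\rho^2\psi(\|\xi\|/s(\rho))$, with $\rho=\rho(z)$. Dominated convergence gives $\limsup\operatorname{cut}_n(\chi_n)\le c_\psi P(E)$. Both bounds also apply to the complementary clusters.

*Compactness.* Let $S_n$ be the smaller cluster of a minimizer and let $v_n=|S_n|/n$. By the upper bound, $\operatorname{cut}_n(\chi_n)/v_n$ is bounded. We have $G_n\ge c\,[\|x-y\|\le c\varepsilon]$ on $D\times D$, so (B) makes $\chi_n/v_n$ precompact in $L^1(D)$. These functions have $\rho$-integral one. They would tend to zero in measure if $v_n\to0$, so $v_n$ is bounded away from zero.

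Every subsequence thus has a further subsequence with $\chi_n\to1_E$ and $0<\int_E\rho\le1/2$. The lower and upper bounds show that $E$ minimizes (4). ∎

## 3 A bias common to all density rules

**Theorem 2 (universal bias).** *For every $\epsilon>0$ there is a convex body such that, for the uniform density and every density rule, all minimizers of (4) have balance below $1/(N+1)+\epsilon$.*

We deduce this from Lemma 1 below, which also supplies all our later examples.

Fix a bounded interval $(t_-,t_+)$ and a positive continuous function $r$ on its closure. Let $\ell(t)=t$ with $t_-\ge0$ (a cone), or $\ell(t)=1$ (a cylinder). Define

$$
D_\eta=\{(t,x')\in\mathbb R\times\mathbb R^{N-1}:\ t_-<t<t_+,\ \|x'\|<\eta\,\ell(t)\}.
$$

Let $\rho_\eta$ be continuous on $\bar D_\eta$, with $\sup|\rho_\eta(t,x')-r(t)|\to0$ as $\eta\to0$. Unless stated otherwise, $\rho_\eta=r(t)$.

We need not normalize $\rho_\eta$. A dilation of the domain makes the total mass one without changing the values of the density. It preserves mass fractions and multiplies (4) by a constant.

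Set

$$
g(t)=\ell^{N-1}\omega(r),\qquad M(t)=\int_{t_-}^t\ell^{N-1}m(r),\qquad
F_1(t)=\frac{g(t)}{M(t)\,(M(t_+)-M(t))},
$$

and let $W(t)$ be the distribution function of the density proportional to $\ell^{N-1}r$.

**Lemma 1 (thin bodies).** *Let $E_\eta$ minimize (4) on $D_\eta$, and rescale $x'$ so that $D_\eta$ becomes $D_1$. Every sequence $\eta\to0$ has a subsequence along which $E_\eta$ or its complement converges in $L^1$ to $\{t<t^*\}$, where $t^*$ minimizes $F_1$. In particular, the balance tends to $\min\{W(t^*),1-W(t^*)\}$.*

*Proof.* After rescaling, and up to a constant factor, the criterion is (4) on $D_1$ with the perimeter integrand multiplied by $(\nu_t^2+\eta^{-2}\|\nu_{x'}\|^2)^{1/2}$. Flat cuts show that its minimum stays bounded.

The relative isoperimetric inequality in $D_1$ then keeps both volumes away from zero. By $BV$ compactness a subsequence converges to a nontrivial set. The variation in the $x'$ directions is $O(\eta)$, so the limit has the form $\{t\in Z\}$, where $Z$ has a nonempty, locally finite set of boundary points $t_i$ in $(t_-,t_+)$.

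Write $M(Z)=\int_ZdM$. Lower semicontinuity and comparison with flat cuts give the first inequality in

$$
\sum_ig(t_i)\;\le\;(\inf F_1)\,M(Z)M(Z^c)\;\le\;(\inf F_1)\sum_iM(t_i)\big(M(t_+)-M(t_i)\big)\;\le\;\sum_ig(t_i).
$$

The second holds because a pair of points with exactly one member in $Z$ is separated by some $t_i$. It is strict if there are two or more boundary points, since a positive measure of pairs is then counted twice. The third is the definition of $F_1$. Hence there is exactly one boundary point, and it minimizes $F_1$. ∎

When $g$ is differentiable, a minimizer of $F_1$ satisfies

$$
\frac{M}{M(t_+)-M}=1-\frac{g'}{g}\,\frac{M}{M'}. \tag{6}
$$

For unweighted rules the left side is $W/(1-W)$.

*Proof of Theorem 2.* Take the cone over $(0,1)$ with $r=1$. All rules give the same criterion up to a constant factor. We have $W=t^N$ and $F_1\propto1/(t-t^{N+1})$, whose unique minimizer has $t^N=1/(N+1)$. Apply Lemma 1. ∎

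## 4 Adaptive kernels with optimal balance

Theorem 2 uses a constant density, and one might expect inhomogeneous data to make matters worse. For kernel (3) they do not.

### 4.1 The balance guarantee

We treat a family of unweighted rules at once. For $0<c<4$ define

$$
\omega(r)=r^\beta,\qquad \beta=\frac{N-1}{N-1+c},\qquad b=c-\frac{c^2}4,\qquad \alpha=1+\frac b{N-1}. \tag{7}
$$

Equalizing kernels correspond to $c=1$, and kernel (3) corresponds to $c=2$.

**Theorem 3 (guaranteed balance).** *Suppose that $\rho\in\mathcal L$, or that $c=2$ and $\rho\in\mathcal C$. Every minimizer of (4) for rule (7) has balance at least*

$$
\frac{b}{N-1+2b}.
$$

*In particular, the guaranteed balance of kernel (3) is exactly $1/(N+1)$ on both $\mathcal L$ and $\mathcal C$.*

*Proof.* Let $I(v)=\inf\{P(E):\int_E\rho=v\}$. The mass of either cluster of an optimal partition minimizes

$$
\frac{I(v)}{v(1-v)}=\frac{I(v)}{v^{1/\alpha}}\cdot\frac{v^{1/\alpha-1}}{1-v}.
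$$

The first factor is positive, and it is nonincreasing by Lemma 4 below. The second is strictly decreasing for $v<\frac{\alpha-1}{2\alpha-1}=\frac b{N-1+2b}$. No minimizer lies in that range. For $c=2$ we have $b=1$, and Theorem 2 gives the matching upper bound. ∎

In the next three lemmas, $\rho=\Phi(U)$ with $U$ convex. Either $\Phi(u)=e^{-u}$, or $c=2$, $U>0$ and $\Phi(u)=u^{-(N+1)}$. We first work along a single line.

**Lemma 2.** *Let $U$ be smooth and convex on an interval. Let $J(t)=\prod_{i=1}^{N-1}(1+\kappa_it)$, with all factors positive on that interval. Put $g=\rho^\beta J$ and $M'=\rho J$. Then $g^\alpha$ is a concave function of $M$.*

*Proof.* Let $y=J'/J$, $z=\beta\rho'/\rho$ and $h=y+z=g'/g$. Then $d(g^\alpha)/dM=\alpha g^\alpha h/(\rho J)$. Its derivative in $t$ has the sign of $h'+h(\alpha h-y-z/\beta)$. By (7), this is the sign of

$$
X=(N-1)(y'+z')+bh^2-chz. \tag{8}
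$$

The Cauchy–Schwarz inequality gives $(N-1)y'\le-y^2$.

If $\rho=e^{-U}$, then $z'\le0$, so

$$
X\le-y^2+\Big(c-\frac{c^2}4\Big)h^2-ch(h-y)=-\Big(y-\frac{ch}2\Big)^2\le0 .
$$

If $c=2$ and $\rho=U^{-(N+1)}$, then $z=-(N-1)U'/U$ and $(N-1)z'\le z^2$, so

$$
X\le-y^2+z^2+h^2-2hz=-y^2+(h-z)^2=0. \qquad∎
$$

Next we integrate over the normal lines of an optimal boundary.

**Lemma 3.** *Let $U$ be smooth and convex on $\mathbb R^N$, with $Z=\int\rho<\infty$. Define $P$ and $I$ on all of $\mathbb R^N$, with perimeter weight $\rho^\beta$. Then $I^\alpha$ is concave on $(0,Z)$. Consequently $I(v)^\alpha/v$ is nonincreasing.*

*Proof.* Fix $v\in(0,Z)$. A set $E$ of mass $v$ with $P(E)=I(v)>0$ exists by local $BV$ compactness and lower semicontinuity. No mass escapes to infinity because $\rho$ is integrable.

*Regularity.* In the conformal metric $\rho^{2(1-\beta)}\|dx\|^2$, mass and $P$ are volume and perimeter for the single smooth weight $\rho^{1-N(1-\beta)}$. The local regularity theory of isoperimetric sets therefore applies; see [24, §3.10], [16, Appendix A] and [6, Part III]. It provides an open representative $E$ and a smooth hypersurface $\Sigma$, relatively open in $\partial E$, with these properties:

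- $\mathcal H^{N-1}(\partial E\setminus\Sigma)=0$, and $E$ lies locally on one side of $\Sigma$;
- $\Sigma$ contains every point at which $\partial E$ has a tangent cone lying in a half-space, and hence every point touched by a ball from one side.

Let $\nu$ be the outer normal, $\kappa_i$ the Euclidean principal curvatures and $H=\sum\kappa_i$. The first variation gives a constant $\lambda$ with

$$
\rho^\beta\,(H+\beta\,\partial_\nu\log\rho)=\lambda\rho\qquad\text{on }\Sigma. \tag{9}
$$

*Normal coordinates.* Let $d_E$ be the Euclidean signed distance to $\partial E$, negative in $E$. For $x\in\Sigma$, let $T_x$ be the interior of the interval $\{t:d_E(x+t\nu(x))=t\}$. It contains $0$.

The map $(x,t)\mapsto x+t\nu(x)$ is injective on $\{t\in T_x\}$, because an interior point of a shortest segment has a unique nearest point. Its Jacobian is $J_x(t)=\prod(1+\kappa_it)$. Each factor is nonnegative on $T_x$ by the second-order condition for a nearest point. Being affine and equal to $1$ at $t=0$, it is positive there.

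The image has full measure. Indeed, a nearest boundary point of any point outside $\partial E$ is touched by a ball and so lies in $\Sigma$. The endpoints of the intervals $T_x$ form a null set in $\Sigma\times\mathbb R$, and its image is null.

For all real $t$ define

$$
g_x(t)=\rho(x+t\nu)^\beta J_x(t)\,[t\in T_x],\qquad M_x(t)=\int_0^t\rho(x+u\nu)J_x(u)\,[u\in T_x]\,du .
$$

Let $v_t$ be the mass of $E_t=\{d_E<t\}$. The area and coarea formulas give

$$
v_t-v=\int_\Sigma M_x(t)\ \ \text{for all }t,\qquad P(E_t)\le\int_\Sigma g_x(t)\ \ \text{for almost all }t .
$$

*Comparison.* By (9), $dg_x/dM_x=\lambda$ at $t=0$. Lemma 2 yields

$$
g_x(t)^\alpha\le g_x(0)^{\alpha-1}\big(g_x(0)+\alpha\lambda M_x(t)\big)
$$

on $T_x$. The inequality persists outside $T_x$, where the left side vanishes and the right side keeps its nonnegative endpoint value. Take $\alpha$-th roots, integrate over $\Sigma$ and apply Hölder's inequality. Since $\int_\Sigma g_x(0)=I(v)$, we obtain

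$$
I(v_t)^\alpha\le P(E_t)^\alpha\le I(v)^{\alpha-1}\big(I(v)+\alpha\lambda(v_t-v)\big).
$$

This holds for almost all $t$, and then for all $t$ by lower semicontinuity of $P$. The function $v_t$ is continuous and takes every value in $(0,Z)$. Thus $I^\alpha$ lies below an affine function that touches it at $v$. Since $v$ was arbitrary, $I^\alpha$ is concave. The last claim holds for any nonnegative concave function on $(0,Z)$. ∎

Finally we pass to convex domains. The approximation avoids any use of boundary regularity.

**Lemma 4.** *Under the assumptions of Theorem 3, $I(v)^\alpha/v$ is nonincreasing on $(0,1)$.*

*Proof.* Extend $U$ to $\mathbb R^N$ by $\min_{y\in\bar D}(U(y)+L\|x-y\|)$, where $L$ is its Lipschitz constant. The extension is convex and has the same minimum. Let $U_j$ be the convolution of $U+j\operatorname{dist}(\cdot,D)$ with an even mollifier of radius $1/j$.

Then $U_j$ is smooth and convex, $U_j\ge U+j\operatorname{dist}(\cdot,D)$ by Jensen's inequality, and $U_j\to U$ locally uniformly in $D$. The densities $\rho_j=\Phi(U_j)$ are dominated by the integrable function $\Phi(\min U+\operatorname{dist}(\cdot,D))$. Hence $\rho_j\to\rho1_D$ in $L^1(\mathbb R^N)$. Let $P_j$ and $I_j$ be their perimeters and profiles.

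Fix $0<v<v'<1$ and a set $E\subset D$ of mass $v$ and finite perimeter. Place the origin in $D$ and let $E^\delta=(1+\delta)E$. Since $\bar D/(1+\delta)\subset D$,

$$
\limsup_jP_j(E^\delta)\le\int_{\partial^*E^\delta\cap\bar D}\rho^\beta
\le(1+\delta)^{N-1}\int_{\partial^*E\cap D}\Phi\big(U((1+\delta)x)\big)^\beta .
$$

The right side tends to $P(E)$ as $\delta\to0$. The $\rho_j$-mass of $E^\delta$ tends to $v$ as $j\to\infty$ and then $\delta\to0$. Lemma 3 therefore gives

$$
\limsup_jI_j(v')\le(v'/v)^{1/\alpha}P(E).
$$

A subsequence of minimizers for $I_j(v')$ converges in $L^1_{\rm loc}(D)$. The limit has $\rho$-mass $v'$, because $\rho_j\to\rho1_D$ in $L^1$. Lower semicontinuity gives $I(v')\le(v'/v)^{1/\alpha}P(E)$. Take the infimum over $E$. ∎

### 4.2 Uniqueness of the optimal rule

**Theorem 4 (uniqueness).** *An unweighted rule with $\omega\in C^1$ has guaranteed balance $1/(N+1)$ on $\mathcal L$ only if $\omega(r)$ is a constant multiple of $r^{(N-1)/(N+1)}$. In particular, equalizing kernels are strictly suboptimal in every dimension $N\ge2$.*

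*Proof.* Take the cone over $(0,1)$ with the log-concave density $r(t)=r_0e^{\gamma t}$. Write $\zeta=\gamma t$ and $\beta(r)=r\omega'(r)/\omega(r)$. Let $\bar u(\zeta)$ be the mean of the density proportional to $u^{N-1}e^{\zeta u}$ on $(0,1)$.

Integrating the derivative of $u^Ne^{\zeta u}$ over $(0,1)$ gives $tM'/M=N+\zeta\bar u$. Also $tg'/g=N-1+\zeta\beta$, with $\beta=\beta(r(t))$. By (6), every minimizer of $F_1$ satisfies

$$
\frac W{1-W}=1-\frac{N-1+\zeta\beta}{N+\zeta\bar u}
=\frac1N+\frac{\zeta\,\big((N-1)\bar u-N\beta\big)}{N(N+\zeta\bar u)}. \tag{10}
$$

As $\gamma\to0$, we have $\bar u\to N/(N+1)$. The bracket therefore tends to $N\big(\frac{N-1}{N+1}-\beta(r_0)\big)$, uniformly in $t$.

If this limit is nonzero, a small $\gamma$ of the opposite sign gives $W<1/(N+1)$ at every minimizer. Lemma 1 then shows that the rule is suboptimal. An optimal rule must have $\beta(r_0)=\frac{N-1}{N+1}$ for all $r_0>0$. ∎

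## 5 Density equalization and the sparse subset bias

### 5.1 Equalizing weights

Take the cylinder over $(0,1)$ with $r(t)=e^{\gamma t}$. For equalizing weights, $F_1\propto1/(t(1-t))$. For fixed-bandwidth normalized cut,

$$
1/F_1\propto e^{2\gamma}+1-e^{2\gamma t}-e^{2\gamma(1-t)}.
$$

Both criteria cut at $t=1/2$, where $W=1/(1+e^{\gamma/2})$. For fixed-bandwidth average cut, $1/F_1\propto(1-u)(e^\gamma u-1)$ with $u=e^{-\gamma t}$. The optimum has $u=(1+e^{-\gamma})/2$ and $W=1/(1+e^\gamma)$.

Letting $\gamma\to\infty$ and applying Lemma 1 proves the first two rows of Table 1. On these data, equalizing weights isolate the same sparse subset as normalized cut.

### 5.2 Equalizing kernels on log-concave data

For $c=1$, Theorem 3 guarantees balance $3/(4N+2)$. The factor $3/4$ is sharp, as is the leading constant for every rule in (7).

**Theorem 5.** *For fixed $0<c<4$, the guaranteed balance of rule (7) on $\mathcal L$ is $(c-c^2/4+o(1))/N$ as $N\to\infty$.*

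*Proof.* Theorem 3 gives the lower bound. For the upper bound, take the cone over $(0,1)$ with $r(t)=e^{\theta Nt}$, where $\theta=2/c-1>-1/2$. Let $t^*$ be any limiting cut in Lemma 1.

By Theorem 3, $W(t^*)\ge b/(N-1+2b)$. The logarithmic derivative of $t^{N-1}r(t)$ is at least $N/2-1$, so $W(t)\le e^{-(N/2-1)(1-t)}$. Hence $t^*\to1$, and $\zeta=\theta Nt^*$ satisfies $\zeta/N\to\theta$.

Under the law defining $\bar u(\zeta)$, the variable $x=N(1-u)$ has density proportional to $(1-x/N)^{N-1}e^{-\zeta x/N}$ on $(0,N)$. This function tends to $e^{-(1+\theta)x}$ and is at most $e^{-x/4}$ for $N\ge4$. Thus $N(1-\bar u)\to1/(1+\theta)$. Also $N(1-\beta)\to c$. By (10),

$$
\frac{NW}{1-W}=\frac{1+\zeta(1-\beta)-\zeta(1-\bar u)}{1+\zeta\bar u/N}
\;\longrightarrow\;\frac{1+c\theta-\frac\theta{1+\theta}}{1+\theta}=c-\frac{c^2}4. \qquad∎
$$

### 5.3 Equalizing kernels on Cauchy data

For heavier tails the loss is much larger than a constant factor.

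**Theorem 6 (sparse subset bias after equalization).** *For every $N\ge16$ there is a Cauchy distribution conditioned on a convex body such that, for equalizing kernels, every minimizer of (4) has balance below $2^{-N(N-1)}$. For kernel (3), every minimizer on the same data has balance at least $1/(N+1)$.*

*Proof.* The second claim is Theorem 3. For the first, take the truncated cone whose axis is parametrized by

$$
t=\frac u{u-1},\qquad 2^{1/N}<u<2^N .
$$

Give it the Cauchy density $\rho_\eta=(\eta^2+(t-1)^2+\|x'\|^2)^{-(N+1)/2}$. This converges uniformly to $r=(t-1)^{-(N+1)}=(u-1)^{N+1}$. In the variable $u$,

$$
t^{N-1}r\,|dt|=u^{N-1}du,\qquad g=t^{N-1}r^{(N-1)/N}=u^{N-1}(u-1)^{1-1/N}.
$$

Therefore $F_1$ is proportional to

$$
G(u)=\frac{u^{-1/N}\,(1-1/u)^{1-1/N}}{(1-2u^{-N})\,(1-2^{-N^2}u^N)} .
$$

Since $u<2^N$, we have $G(u)>\frac12(1-1/u)$ everywhere. At $u=4^{1/N}$ we have $1-1/u\le(\ln4)/N$. For $N\ge16$ we also have $N^{1/N}\le2^{1/4}$, so

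$$
G(4^{1/N})\le\frac{2\cdot2^{1/4}\ln4}{N\,(1-4\cdot2^{-N^2})}<\frac4N .
$$

Every minimizer thus satisfies $1-1/u<8/N\le1/2$, that is, $u<2$. The sparse side of the cut has mass fraction

$$
\frac{u^N-2}{2^{N^2}-2}<2^{N-N^2}.
$$

Lemma 1 gives the claim for all sufficiently small $\eta$. ∎

## 6 Discussion (limits of the guarantee)

**The Cauchy exponent is the endpoint.** For $0<k<N+1$, consider the larger class of densities with $\rho^{-1/k}$ convex. No unweighted rule with $\omega\in C^1$ guarantees $1/(N+1)$ on it.

By Theorem 4, only $c=2$ needs checking. Take the cone over $(0,1)$ with $r=(1+t)^{-k}$. In the notation of Lemma 2 with $J=t^{N-1}$, we have $(N-1)y'=-y^2$ and $(N-1)z'=\frac{N+1}kz^2>z^2$. Hence $X>0$ in (8). So $g^\alpha$ is strictly convex in $M$ and vanishes at $M=0$, which gives $\alpha g'M/(gM')>1$. Equation (6) then forces $W<1/(N+1)$.

**Unimodality is not enough.** On unimodal densities, every unweighted rule can isolate the mode. Fix a small $\epsilon>0$ and take the cone over $(0,1)$. For small $\delta$, choose $r$ continuous and nonincreasing, equal to $1$ on $[\delta,1]$, with $M(\delta)=\epsilon$.

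As $\delta\to0$ we have $F_1(\delta)\to0$, whereas $F_1(t)\ge\epsilon\,\omega(1)/(1+\epsilon)^2$ whenever $t^N\ge\epsilon$. For small $\delta$ every minimizer therefore has $t^N<\epsilon$, and so $W\le2N\epsilon$. By Lemma 1, the optimum separates an arbitrarily small densest part of the data.

**Relation to the density law.** In [1], a bandwidth $\sigma$ transforms the density into $\tau(\rho)\propto\rho\sigma^N$, and equalization means that $\tau$ is constant. For average cut with $a=1$, the optimal $\omega$ corresponds to

$$
\sigma\propto\rho^{-\frac{N+3}{(N+1)^2}},\qquad \tau(\rho)\propto\rho^{-\frac{N-1}{(N+1)^2}} .
$$

The best transformation thus goes slightly past equalization and inverts the density.

**Scope.** The results concern global optima with two clusters, in the limit $n\to\infty$ for a fixed distribution. They give no sample-size estimates, and balance does not measure accuracy on data with true clusters. The anisotropic tensors also allowed in [1] lie outside (2). The barrier $1/(N+1)$ is specific to the sum-of-ratios form shared by kernel K-means, average cut and normalized cut. If the denominator in (4) is replaced by the Cheeger denominator $\min\{M(E),M(D\setminus E)\}$, then Lemma 4 forces exact bisection under the assumptions of Theorem 3.

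## 7 Conclusions

Adapting a cut criterion of the form (1) to the local density can guarantee the smaller cluster a fraction $1/(N+1)$ of the data, and no more. Equalizing kernels lose an asymptotic factor $4/3$ on log-concave densities and a factor exponential in $N^2$ on the Cauchy class. Weighting the $KNN$ edges at each point by $R_p^{(N-1)/(N+1)}$ attains the optimum on both classes, in every dimension $N\ge2$.
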